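\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GFT}{\mathsf{GFT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\FBW}{\mathsf{FBW}}
\newcommand{\Pro}{\mathsf{Pro}}
\newcommand{\hPro}{\widehat{\mathsf{Pro}}}
\newcommand{\eps}{\epsilon}
\newcommand{\Good}{\mathcal{G}}

\title{Forced to Trade: Samples, Profit, and Efficiency\\ of a Broker in Regular, Stochastically Ordered Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajiaghayi, Peng, and Shin asked how the efficiency of bilateral trade depends on the number of samples held by a strategic broker. We answer this question up to constant factors for regular markets in which the buyer's distribution equals or stochastically dominates the seller's. We do not fix the broker's learning rule. She may map $n$ samples from each side to any dominant-strategy truthful, ex-post individually rational mechanism. We assume only that her expected profit is at least a $1-\eps$ fraction of the optimum on every such market, where $\eps\le 1/2$.

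We show that the smallest achievable $\eps$ is $\Theta(n^{-1/3})$ as $n$ grows. \emph{Every} broker with this profit guarantee generates an $\Omega(1/(n\eps^2))$ fraction of the first-best gains-from-trade on every such market, and only an $O(1/\log(1/\eps))$ fraction on some such market. Each bound is attained by some broker whenever $\eps$ exceeds a constant multiple of $n^{-1/3}$. Under stochastic dominance, the same bounds are tight for social welfare.

Finally, in the same markets, a regulator with a single sample from each side can make a \emph{fully informed} profit-maximizing broker generate an $\Omega(1/\log(1/\eps))$ fraction of the first-best gains-from-trade. This costs her at most an $\eps$ fraction of her profit, and the trade-off is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

In bilateral trade, a seller and a buyer with private valuations decide whether to exchange one item. Myerson and Satterthwaite~\cite{MS83} showed that truthfulness, voluntary participation, and budget balance generally rule out full efficiency. A benevolent designer can still secure a constant fraction of the first-best gains-from-trade~\cite{DMSW22}. Many markets, however, are run by a broker who cares about her own profit.

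Two results suggest that the harm such a broker does depends on what she knows. If she knows the valuation distributions, the fraction of the first best that survives can be arbitrarily small~\cite{HHPS25}. If she draws one sample from each side and posts the samples as prices, a constant fraction survives, provided that the buyer's distribution equals or stochastically dominates the seller's~\cite{HPS26}. The latter paper ends by asking for the trade-off between efficiency and the number of samples.

The difficulty is that a strategic broker chooses for herself how to use her data. A bound for one learning rule says nothing about a broker who prefers another. We therefore describe the broker only by her objective. She has \emph{loss $\eps$} if she earns at least a $1-\eps$ fraction of the optimal profit on every regular market in the setting under study. This is the usual criterion in pricing from samples, where a restriction such as regularity is needed for any guarantee at all~\cite{DRY15,HMR15}. We allow any rule that outputs a dominant-strategy truthful and ex-post individually rational mechanism, and we consider both the symmetric and the stochastic dominance settings of~\cite{HPS26}.

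Our main result is that \emph{the profit guarantee itself forces the broker to create surplus}. For $\eps\le1/2$, an $n$-sample broker with loss $\eps$ generates an $\Omega(1/(n\eps^2))$ fraction of the first best on every market in the setting. We also show that no such broker guarantees more than $O(1/\log(1/\eps))$, that the best possible loss is $\Theta(n^{-1/3})$, and that both efficiency bounds are attained. Table~\ref{tab} summarizes the results. In particular, a broker who learns at the optimal rate always preserves an $\Omega(n^{-1/3})$ fraction of the first best, and the exponent $1/3$ cannot be improved.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Broker & Loss & Guaranteed share of first-best GFT\\
\hline
Fully informed, unregulated & $0$ & $0$ (\cite{HHPS25}, Theorem~\ref{thm:upper})\\
$n$ samples, least efficient rule & $\eps$ & $\Theta(1/(n\eps^2))$\\
$n$ samples, most efficient rule & $\eps$ & $\Theta(1/\log(1/\eps))$\\
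Fully informed, single-sample regulator & $\eps$ & $\Theta(1/\log(1/\eps))$\\
\hline
\end{tabular}
\caption{Results for regular markets, in both settings, for $\eps\le 1/2$. The middle rows assume $\eps\ge Cn^{-1/3}$ for a universal constant $C$; no $n$-sample broker has loss below $n^{-1/3}/C$. In the stochastic dominance setting, the same table holds for social welfare.}
\label{tab}
\end{table}

The lower bound does not follow from the fact that surplus is at least profit. Even in a regular market, the first best can exceed the optimal profit by an arbitrary factor, with almost all of it coming from types too rare to appear in the samples. Our proof places next to \emph{each} market a second one with slightly thinner tails. The samples cannot reliably tell the two apart, and in the second market a mechanism that rarely trades gives up too much profit. The broker must therefore trade with some minimum probability in both. Truthfulness then makes her serve the rare types at least that often.

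The most efficient broker in Table~\ref{tab} maximizes empirical profit subject to a duty to trade whenever one report is sufficiently extreme. This one constraint protects both her from overfitting and the rare types from exclusion. A similar duty, computed from one sample per side, can be imposed on a fully informed broker. Thus, in these markets, the optimal trade-off between profit and efficiency can be reached without limiting the broker's data.

Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the results, with some proofs deferred to the appendix.

\section{Related Work}\label{sec:rel}

Myerson and Satterthwaite~\cite{MS83} characterized the profit-maximizing mechanism of an informed broker. Hajiaghayi, Hajiaghayi, Peng, and Shin~\cite{HHPS25} studied its efficiency, and our Theorem~\ref{thm:upper} is a quantitative version of their negative result. The closest work is that of Hajiaghayi, Peng, and Shin~\cite{HPS26}, which builds on single-sample results without a broker~\cite{BGG20,KPV22}. Their efficiency bounds need no regularity, but they concern a prescribed mechanism and one sample per side.

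Deng et al.~\cite{DMSWW25} let one of the two traders set a price from samples. They prove that delegating to the right trader gives a constant fraction of the first best, provided that the price approximately maximizes empirical profit. In our model a third party controls both prices, and no assumption is made about her empirical profit. Di Gregorio et al.~\cite{DDFS25} and Br\"ustle et al.~\cite{BDFL26} bound a broker's additive regret for valuations in $[0,1]$. Shi, Liu, and Wan~\cite{SLW26} give the sample complexity of the second-best mechanism for a benevolent designer. These three papers concern the learner's own objective, whereas our main question is what a profit guarantee implies for efficiency.

For a monopolist facing a regular buyer, Dhangwatnotai, Roughgarden, and Yan~\cite{DRY15} show that $O(\eps^{-3}\log(1/\eps))$ samples suffice for loss $\eps$, by excluding the most extreme prices. Huang, Mansour, and Roughgarden~\cite{HMR15} prove an $\Omega(\eps^{-3})$ lower bound from a pair of nearly indistinguishable distributions and Pinsker's inequality. We borrow both ideas. Our learner is a two-sided form of the first, and like that of~\cite{SLW26} it uses a pilot sample to find the scale of the market. Our use of the second requires a hard partner for every market, instead of one hard pair.

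Splitting the surplus at a price between the medians goes back to McAfee~\cite{McA08}, and a logarithmic comparison between profit and gains-from-trade appears in~\cite{BCCF24}. Simultaneous revenue and welfare guarantees for an informed seller are studied in~\cite{AKS16}, and prior-free regulation of a monopolist in~\cite{GS19}.

\section{Model}\label{sec:model}

\paragraph{Bilateral trade with a broker}
The buyer's valuation $v\sim F$ and the seller's valuation $c\sim G$ are independent. Each distribution is absolutely continuous, and its support is a bounded interval of nonnegative reals. The broker knows no bound on the supports. A mechanism maps the reports to a trade probability $x(v,c)$, a payment from the buyer, and a payment to the seller. We write $S(t)=\Pr[v\ge t]$.

\paragraph{Desiderata}
A mechanism is dominant-strategy incentive compatible (DSIC) if truthful reporting is optimal against every report of the other agent. It is Bayes-Nash incentive compatible (BNIC) if truthful reporting is optimal in expectation against a truthful opponent. It is individually rational (IR) if every type has nonnegative expected utility,\footnote{This is the interim notion used in~\cite{MS83}.} and ex-post IR if this holds against every report.

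An \emph{$n$-sample broker} receives $n$ independent samples from each of $F$ and $G$. She then outputs, possibly at random, a DSIC and ex-post IR mechanism. She may lose money on individual trades. Her performance is averaged over the samples and her randomness, and the averaged mechanism is again DSIC and IR.

\paragraph{Metrics and benchmarks}
The gains-from-trade are $\GFT=\E[(v-c)x(v,c)]$, and the social welfare is $\SW=\E[c]+\GFT$. Their first-best values are
\[
\FB=\E[(v-c)^+]=\int G(t)S(t)\,dt,\qquad \FBW=\E[c]+\FB .
\]
Note that $\SW/\FBW\ge\GFT/\FB$. The \emph{volume} of a mechanism is $\E[x(v,c)]$. Its profit $\Pro$ is the expected difference of the two payments. We write $\Pi$ for the largest profit of a BNIC and IR mechanism.

\paragraph{Distribution types}
Let $V(s)=F^{-1}(1-s)$ and $K(u)=G^{-1}(u)$ for $s,u\in[0,1]$, so that small quantiles correspond to agents who are eager to trade. The pair $(F,G)$ is \emph{regular} if $sV(s)$ is concave and $uK(u)$ is convex. Equivalently, the virtual value $\varphi(s)=(sV(s))'$ is nonincreasing and the virtual cost $\psi(u)=(uK(u))'$ is nondecreasing. This includes all pairs with monotone hazard rates.

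From now on, a \emph{market} is a regular pair in which $F$ stochastically dominates $G$, that is, $V(s)\ge K(1-s)$ for all $s$. The \emph{stochastic dominance setting} consists of all markets, and the \emph{symmetric setting} of those with $F=G$. The map $(v,c)\mapsto(-c,-v)$, followed by a translation, preserves both settings and exchanges the agents' roles. We call it the \emph{mirror map}.

Fix a setting. A broker has \emph{loss $\eps$} if $\Pro\ge(1-\eps)\Pi$ on each of its markets. Her \emph{GFT guarantee} and \emph{SW guarantee} are the infima of $\GFT/\FB$ and $\SW/\FBW$ over these markets.

We use the following standard facts~\cite{MS83}. In a BNIC and IR mechanism, the buyer's interim trade probability $x_b(v)$ is nondecreasing, and his expected utility is at least the integral of $x_b(t)S(t)$ over his support. The mirror statements hold for the seller. In quantile coordinates,
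\begin{equation}\label{eq:ms}
\Pro\le\iint x(s,u)\,(\varphi(s)-\psi(u))\,ds\,du,
\qquad
\Pi=\iint(\varphi(s)-\psi(u))^+\,ds\,du .
\end{equation}

\section{Main Results}\label{sec:main}

All constants, including those hidden by asymptotic notation, are universal. We do not optimize them.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following hold for regular markets in either setting, for all $n\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If an $n$-sample broker has loss $\eps$, then $\eps\ge n^{-1/3}/C$.
\item[(ii)] The GFT guarantee $\gamma$ of every $n$-sample broker with loss $\eps$ satisfies
\[
\frac{1-\eps}{Cn\eps^2}\le\gamma\le\frac{5}{\ln(1/\eps)} .
\]
\item[(iii)] If $Cn^{-1/3}\le\eps\le1/2$, then some $n$-sample broker with loss $\eps$ has $\gamma\le C/(n\eps^2)$, and some $n$-sample broker with loss $\eps$ has $\gamma\ge1/(C\ln(1/\eps))$.
\end{enumerate}
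In the stochastic dominance setting, (ii) and (iii) also hold for the SW guarantee.
\end{theorem}

We begin with two preliminary lemmas. For each market, fix a price $m\in[K(1/2),V(1/2)]$ between the medians, and define
\[
R_b(s)=s\,(V(s)-m),\qquad R_s(u)=u\,(m-K(u)).
\]
These curves are concave, vanish at $0$, and are nonnegative on $[0,1/2]$. Moreover, $\varphi(s)-\psi(u)=R_b'(s)+R_s'(u)$.

\begin{lemma}\label{lem:basic}
In every market $\Pi>0$, and the following hold for $R\in\{R_b,R_s\}$.
\begin{enumerate}
\item[(a)] $R\le2\Pi$. For $t>0$, each of the events $v\ge m+t$, $c\ge m+t$, $v\le m-t$, and $c\le m-t$ has probability at most $2\Pi/t$.
\item[(b)] $R(y)\ge(1-2y)R(x)$ for $0\le x\le y\le1/2$, and $R'\ge-8\Pi$ on $(0,1/4]$.
\item[(c)] For every real $z$, we have $\Pi\le\max_p\,(p-z)S(p)+\max_q\,(z-q)G(q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $V(s)\ge m$, posting $V(s)$ to the buyer and $m$ to the seller earns at least $R_b(s)/2$. Hence $R_b\le2\Pi$, and $\Pi\ge R_b(1/4)/2>0$. The mirror argument gives $R_s\le2\Pi$. These inequalities bound the upper tail of $v$ and the lower tail of $c$, and dominance bounds the other two tails.

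Part (b) follows from concavity and $R(1/2)\ge0$. Indeed, $R(y)\ge R(x)\frac{1/2-y}{1/2-x}$ and $R'(x)\ge-R(x)/(1/2-x)$ for $x<1/2$. For (c), integrate $(\varphi-\psi)^+\le(\varphi-z)^++(z-\psi)^+$ and use the monotonicity of $\varphi$ and $\psi$.
\end{proof}

The next lemma reduces efficiency to the treatment of extreme types.

\begin{lemma}\label{lem:eff}
Let $\alpha>0$ and $0<\tau<1$. Suppose that a BNIC and IR mechanism has $\Pro\ge\alpha\Pi$. Suppose also that all types $v\ge m+2\Pi/\tau$ and $c\le m-2\Pi/\tau$ trade with interim probability at least $\beta$. Then
\[
\frac{\GFT}{\FB}\ge\min\Big\{\beta,\ \frac{\alpha}{4\ln(e/\tau)}\Big\}\ge\min\Big\{\beta,\ \frac{\alpha\tau}{4}\Big\}.
\]
If the volume is at least $2\tau$, the second assumption holds with $\beta=\tau$.
\end{lemma}
\begin{proof}
Let $T=2\Pi/\tau$ and $Z=\int_{m+T}^\infty S(t)\,dt+\int_{-\infty}^{m-T}G(t)\,dt$. By Lemma~\ref{lem:basic}(a),
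\[
\FB\le Z+2\int_0^T\min\{1,2\Pi/t\}\,dt=Z+4\Pi\ln(e/\tau).
\]
Since $S(m+T)$ and $G(m-T)$ are at most $\tau<1$, the integrands in $Z$ vanish outside the respective supports. The gains-from-trade equal the profit plus the two agents' utilities, so $\GFT\ge\alpha\Pi+\beta Z$. This proves the first inequality, and the second uses $\ln(e/\tau)\le1/\tau$.

For $v\ge m+T$, monotonicity bounds the volume by $x_b(v)+S(v)\le x_b(v)+\tau$. Together with the mirror argument, this proves the last claim.
\end{proof}

\subsection{Bounds for Every Broker}

We need a way to thin the tails of an arbitrary market without leaving its setting. The following lemma, proved in Appendix~\ref{app:prelim}, provides one.

\begin{lemma}\label{lem:reparam}
Let $h:[0,1]\to[0,1]$ be smooth, with $h'>0$ and $h(1-s)=1-h(s)$. Suppose that on $(0,1]$ it is a finite sum of functions $s/(a_i+b_is)$ with $a_i\ge0$ and $a_i+b_i>0$. If $(V,K)$ is a market, then $(V\circ h,K\circ h)$ is a market in the same setting, with the same medians.
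\end{lemma}

Quantities in the new market carry a tilde, and we use the same $m$ in both markets. The central step is a lower bound on volume.

\begin{theorem}[Forced trade]\label{thm:forced}
Let $0<\delta\le1$ and $0<\tau\le\min\{\delta/640,\ 1/(32n\delta^2)\}$. An $n$-sample broker with loss $\delta/2560$ has volume at least $\tau/32$ on every market in her setting.
\end{theorem}
\begin{proof}
Fix a market. Let $\mu(s)=(1+\tau)s/(s+\tau)$, and apply Lemma~\ref{lem:reparam} to
\[
h(s)=(1-2\delta\tau)s+\delta\tau\big(\mu(s)+1-\mu(1-s)\big).
\]
This function has the required form, because
\[
g(s):=\frac{h(s)}{s}=1-2\delta\tau+\frac{\delta\tau(1+\tau)}{s+\tau}+\frac{\delta\tau^2}{1+\tau-s}.
\]

\emph{Step 1: the new curves are still rising at quantile $\tau$.}
Direct substitution gives $g(2\tau)\le4/3$ and
\[
g(\tau)-g(2\tau)=\frac{\delta(1+\tau)}{6}-\frac{\delta\tau^3}{1-\tau}\ge\frac\delta6 .
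\]
Thus $g(\tau)/g(2\tau)\ge1+\delta/8$ and $h(2\tau)\le3\tau$. For either agent, $\tilde R(s)=R(h(s))/g(s)$. By Lemma~\ref{lem:basic}(b),
\[
\tilde R(2\tau)\ge(1-6\tau)(1+\delta/8)\,\tilde R(\tau)\ge(1+\delta/10)\,\tilde R(\tau).
\]
Concavity now yields
\begin{equation}\label{eq:slope}
\tilde R'\ge\frac{\delta}{10\tau}\,\tilde R(\tau)\ge0\qquad\text{on }(0,\tau).
\end{equation}

\emph{Step 2: low volume is unprofitable in the new market.}
Consider a BNIC and IR mechanism with volume at most $\tau/8$ in the new market. We claim that its profit there is at most $(1-\delta/640)\tilde\Pi$.

Each interim trade probability takes values in $[0,1]$ and has integral at most $\tau$ over the quantiles. Each $\tilde R'$ is nonincreasing, and it is nonnegative on $(0,\tau)$. Hence~\eqref{eq:ms} bounds the profit by $\tilde R_b(\tau)+\tilde R_s(\tau)$. If this sum is at most $\tilde\Pi/2$, the claim holds.

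Otherwise, we may assume by the mirror map that $\tilde R_b(\tau)\ge\tilde\Pi/4$. On the rectangle $(0,\tau)\times(0,1/4)$, inequality~\eqref{eq:slope} and Lemma~\ref{lem:basic}(b) give
\[
\tilde\varphi(s)-\tilde\psi(u)\ge\Big(\frac{\delta}{40\tau}-8\Big)\tilde\Pi\ge\frac{\delta}{80\tau}\,\tilde\Pi .
\]
The rectangle has area $\tau/4$, so the integral of $1-x$ over it is at least $\tau/8$. By~\eqref{eq:ms}, the profit falls short of $\tilde\Pi$ by at least $\delta\tilde\Pi/640$, as claimed.

No mechanism earns more than $\tilde\Pi$, and the broker has loss $\delta/2560$. Therefore, given samples from the new market, she outputs with probability at least $3/4$ a mechanism whose volume in the new market exceeds $\tau/8$.

\emph{Step 3: transfer to the original market.}
For either agent, the original distribution has density $h'(s)$ with respect to the new one, where $s$ is the quantile in the new market. Since
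\[
\int_0^1(\mu'-1)^2\le\int_0^1(\mu')^2\le\frac{(1+\tau)^2}{3\tau}\le\frac1{2\tau},
\]
the $\chi^2$-divergence of one sample is $\int_0^1(h'-1)^2\le2\delta^2\tau$. The Kullback--Leibler divergence of all $2n$ samples is thus at most $4n\delta^2\tau\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

So, given samples from the original market, the broker outputs with probability at least $1/2$ a mechanism whose volume in the new market exceeds $\tau/8$. As $(\min h')^2\ge(1-2\delta\tau)^2\ge1/2$, such a mechanism has volume at least $\tau/16$ in the original market.
\end{proof}

Theorem~\ref{thm:forced} requires a small loss. A cruder perturbation covers every positive profit guarantee.

\begin{lemma}\label{lem:weak}
An $n$-sample broker with loss $1-\alpha$, where $\alpha>0$, has GFT guarantee at least $\alpha/(768n)$.
\end{lemma}
\begin{proof}
Let $\tau=1/(4n)$, and apply Lemma~\ref{lem:reparam} to $h(s)=\tau+(1-2\tau)s$. This conditions each valuation on having its quantile in $[\tau,1-\tau]$. Put $y=h(1/4)\in[\tau,3/8]$. For either agent, Lemma~\ref{lem:basic} gives
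\[
2\tilde\Pi\ge\tilde R(1/4)=\frac{R(y)}{4y}\ge\frac{R(\tau)}{6}.
\]
Hence $v-c\le V(\tau)-K(\tau)\le24\tilde\Pi/\tau$ in the new market. Profit is at most the gains-from-trade, so the broker's volume there is at least $\alpha\tau/24$.

In the original market, consider a buyer with $v\ge m+2\Pi/\tau\ge V(\tau)$. With probability $(1-2\tau)^{2n+1}\ge1/8$, the seller and all $2n$ samples have quantiles in $[\tau,1-\tau]$. Conditioned on this event, they are distributed as in the new market. Since $v$ is at least every buyer valuation in that market, DSIC monotonicity shows that he trades with conditional probability at least $\alpha\tau/24$. The mirror argument applies to the seller. Now use Lemma~\ref{lem:eff} with $\beta=\alpha\tau/192$.
\end{proof}

For the upper bounds, we use an equal-revenue distribution with a uniform top.

\begin{definition}
For $0<\eta<1$, let
\[
W_\eta(s)=\begin{cases}2/\eta-1-s/\eta^2&\text{if }0\le s\le\eta,\\ 1/s-1&\text{if }\eta\le s\le1.\end{cases}
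\]
\end{definition}

The first piece is the tangent to the second at $\eta$. Hence $W_\eta$ is decreasing and convex, and $0\le W_\eta(s)\le1/s$. The function $sW_\eta(s)$ is concave, and $sW_\eta(1-s)$ is convex. These two facts give the regularity of all markets built from $W_\eta$ below. Also, $\int_0^\eta W_\eta\le3/2$ and $\int_0^1W_\eta=\ln(1/\eta)+1/2$.

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1)$, there is a symmetric market on which every BNIC and IR mechanism with $\Pro\ge(1-\eps)\Pi$ has volume at most $2\eps$ and $\GFT\le5\,\FB/\ln(1/\eps)$. There is also a market on which every such mechanism has $\SW\le3\,\FBW/\ln(1/\eps)$.
\end{theorem}
\begin{proof}
Take $V=W_\eps$ and $K(u)=\kappa W_\eps(1-u)$ with $0<\kappa\le1$. Then $\psi\ge0$, so $\Pi\le\max_s sV(s)\le1$. For $s>\eps$, we have $\varphi-\psi\le-1$. By~\eqref{eq:ms},
\[
\iint_{s>\eps}x\le\Pi-\Pro\le\eps .
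\]
Thus the volume is at most $2\eps$, and $\GFT\le\int_0^\eps V+\eps V(\eps)\le5/2$.

For $\kappa=1$, the market is symmetric, and $\FB=\int_0^1s(1-s)|V'(s)|\,ds\ge\ln(1/\eps)-1$. This gives the bound on $\GFT$ when $\ln(1/\eps)\ge2$, and otherwise the bound is trivial. For $\kappa=1/(2\E[v])$, we have $\SW\le3$ and $\FBW\ge\E[v]\ge\ln(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
For (i), let $\delta=n^{-1/3}$ and $\tau=\delta/640$. If $\eps\le\delta/2560$, then Theorems~\ref{thm:forced} and~\ref{thm:upper} give $2\eps\ge\tau/32$. In every case, $\eps\ge n^{-1/3}/40960$.

The upper bounds in (ii) are Theorem~\ref{thm:upper}. If $\eps>1/2560$, the lower bound follows from Lemma~\ref{lem:weak}. Otherwise, apply Theorem~\ref{thm:forced} with $\delta=2560\eps$ and $\tau=\min\{4\eps,1/(32n\delta^2)\}$. By (i), $\tau=\Omega(1/(n\eps^2))$. Lemma~\ref{lem:eff}, with $\tau/64$ in place of $\tau$, gives $\GFT\ge(\tau/512)\FB$. The lower bound for welfare follows from $\SW/\FBW\ge\GFT/\FB$.
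\end{proof}

\subsection{Matching Brokers}

A \emph{region} is a closed set $D\subseteq\{(v,c)\in\mathbb R^2:v\ge c\}$ that is preserved by raising $v$ and lowering $c$. It defines a DSIC and ex-post IR mechanism. Trade occurs on $D$, the buyer pays $p(c)=\min\{v:(v,c)\in D\}$, and the seller receives $q(v)=\max\{c:(v,c)\in D\}$. The profit is
\begin{equation}\label{eq:profit}
\Pro(D)=\E_c\big[p(c)S(p(c))\big]-\E_v\big[q(v)G(q(v))\big],
\end{equation}
where reports that never trade contribute zero. This formula also holds for empirical distributions.

Let $D^*$ be the smallest region containing all points $(V(s),K(u))$ with $\varphi(s)\ge\psi(u)$. Its prices satisfy $p\ge V(1)$ and $q\le K(1)$. For any region with this property, the least eager types get zero utility, so the inequality in~\eqref{eq:ms} is an equality. In particular, $\Pro(D^*)=\Pi$.

Serving additional extreme types costs little.

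\begin{lemma}\label{lem:enlarge}
Let $D$ and $E$ be regions with $E\subseteq\{v\ge t\}$ and $S(t)\le1/4$. Let $q_E$ be the seller's price in $E$. Then
\[
\Pro(D\cup E)\ge\Pro(D)-\E\Big[\mathbf 1\{v\ge t\}\big(10\Pi+(q_E(v)-m)^+\big)\Big].
\]
\end{lemma}
\begin{proof}
For every price $p$, we have $pS(p)=\E[\varphi\,\mathbf 1\{v\ge p\}]-(V(1)-p)^+$. Since $t>V(1)$, adding $E$ does not change $(V(1)-p(c))^+$. Let $q$ and $q'$ be the seller's prices at $v$ before and after the addition. By~\eqref{eq:profit}, the change in profit is the expectation over $v$ of
\[
(\varphi-q')G(q')-(\varphi-q)G(q)
=(\varphi-m)\big(G(q')-G(q)\big)-(q'-m)G(q')-(m-q)G(q).
\]
This vanishes unless $v\ge t$ and $q'=q_E(v)>q$. In that case, Lemma~\ref{lem:basic} bounds the three terms from below by $-8\Pi$, $-(q_E(v)-m)^+$, and $-2\Pi$.
\end{proof}

Both ends of the range in Theorem~\ref{thm:main} are attained within one family of brokers.

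\begin{definition}[Guarded broker]
Let $N=\lfloor n/2\rfloor$, $48\le H\le N$, and $\theta\ge0$. An \emph{$(H,\theta)$-guarded broker} uses two batches of $N$ samples per side.
\begin{enumerate}
\item In the first batch, let $a$ be the $\lceil N/4\rceil$-th largest buyer sample and $b$ the $\lceil N/4\rceil$-th smallest seller sample. If $a\le b$, she does not trade. Otherwise, she translates and rescales valuations so that $a=1$ and $b=-1$. We call these \emph{normalized units}.
\item Put $w(z)=H\max\{1,z\}^{3/2}$ and
\begin{align*}
E^+&=\{c\le H,\ v\ge w(c)\},\qquad E^-=\{v\ge-H,\ c\le-w(-v)\},\\
U&=\{v\ge c,\ v\ge-H,\ c\le H\}.
\end{align*}
A region $D$ is \emph{admissible} if $E^+\cup E^-\subseteq D\subseteq U$. Let $\hPro$ denote profit under the product of the empirical distributions of the second batch. She finds an admissible region $\hat D$ that maximizes $\hPro$.
\item She outputs $\hat D_y=\hat D\cap\{c\le y\}$ for some $y\in[-H,H]$ with $\hPro(\hat D_y)\ge\hPro(\hat D)-\theta$.
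\end{enumerate}
\end{definition}

The maximum in the second step exists. Shrinking an admissible region to the smallest one containing the same sample pairs cannot lower $\hPro$, and only finitely many regions arise this way. The choice $y=H$ in the third step leaves $\hat D$ unchanged.

The sets $E^\pm$ are the duty to trade. The exponent in $w$ exceeds $1$ to keep this duty cheap, and it is below $2$ to keep the estimation error small. The next lemma is proved in Appendix~\ref{app:guard}.

\begin{lemma}\label{lem:guard}
Every $(H,\theta)$-guarded broker has loss $O(1/H+\sqrt{H/N}+\theta)$. Moreover, the event $\Good=\{S(a),G(b)\in[1/8,3/8]\}$ has probability at least $1-4e^{-N/32}$. On $\Good$, we have $b<m<a$, and $1/16\le\Pi\le3$ in normalized units.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $C_1$ be a large constant, and put $\theta=\eps/C_1$. Taking $C$ large in terms of $C_1$ ensures that $N\theta^3\ge1$.

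\paragraph{The most efficient broker}
Take $H=1/\theta$, and always choose $y=H$. By Lemma~\ref{lem:guard}, the loss is $O(\theta)$, which is at most $\eps$. The event $\Good$ has probability at least $1/2$. On $\Good$, a buyer with $v\ge m+32H\Pi$ has normalized valuation at least $2H-1\ge H$. Since $E^+\subseteq\hat D$, he trades with every seller with $c\le a$, and $G(a)\ge1/2$. The mirror statement holds for the seller. Lemma~\ref{lem:eff} with $\alpha=1/2$, $\beta=1/4$, and $\tau=1/(16H)$ gives a GFT guarantee, and hence an SW guarantee, of $\Omega(1/\ln(1/\eps))$.

\paragraph{The least efficient broker}
Take $H=N\theta^2\ge1/\theta$. The \emph{candidates} for $y$ are $-H$, $H$, and the seller samples of the second batch in $[-H,H]$. The broker chooses the smallest candidate $\hat y$ allowed by the third step. Her loss is again $O(\theta)$, which is at most $\eps$. Since $H=\Theta(n\eps^2)$, it remains to find markets where her share of the first best is $O(1/H)$.

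Let $\eta=1/H$, $\kappa=\theta/(4NH)$, and $0<\zeta\le1/8$. For $\kappa'\in\{0,\kappa\}$, define
\[
V(s)=-W_\eta(1-s)+\kappa W_\zeta(s),\qquad K(u)=-W_\eta(u)+\kappa'W_\zeta(1-u).
\]
After adding $W_\eta(0)$ to all valuations, this is a market, and it is symmetric if $\kappa'=\kappa$. The broker's rule commutes with translations, so we work in the coordinates displayed.

On $\Good$, we have $a\in[-3/5,0]$ and $b\le-8/5$. One normalized unit is therefore at least $1/2$. In the present coordinates, the tolerance in the third step is at least $\theta/2$, and the smallest candidate is at most $-H/2$. Let $\mathcal A$ be the event that all buyer samples of the second batch are at most $\theta/4$. Since $V(s)\le\kappa/s$, this event fails with probability at most $1/H$.

Fix $u\in[2/H,1/2]$, and let $y=K(u)$. On $\Good$, we have $-H/2\le y<a\le 0$. Write $\hat S$ and $\hat G$ for the empirical versions of $S$ and $G$, and define
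\[
r(q)=-qG(q),\qquad \hat r(q)=-q\hat G(q),\qquad \xi(u)=\sup_{q\ge y}\Big|\frac{\hat G(q)}{G(q)}-1\Big| .
\]
For $u'\ge\eta$, we have $r(K(u'))=1-u'-\kappa'u'W_\zeta(1-u')$. Hence $r$ is nonincreasing on $[y,\infty)$, and $0\le r(y)\le1$. It follows that $\hat r(q)-\hat r(y)\le2\xi(u)$ for all $q\ge y$. On $\mathcal A$, we also have $p\hat S(p)\le\theta/4$ for all $p$.

Passing from $\hat D$ to $\hat D_y$ removes the sellers above $y$ and lowers seller prices above $y$ to $y$. So on $\Good\cap\mathcal A$, formula~\eqref{eq:profit} gives
\[
\hPro(\hat D)-\hPro(\hat D_y)\le\theta/4+2\xi(u).
\]
Rounding $y$ down to a candidate keeps all empirical trades and can only lower payments to the seller. Thus, on $\Good\cap\mathcal A$, the inequality $\xi(u)\le\theta/8$ implies $G(\hat y)\le u$.

The process $\hat G(K(u'))/u'$ is a martingale as $u'$ decreases from $1$. The fourth central moment of a binomial variable with mean $Nu\ge1$ is at most $4(Nu)^2$. Doob's inequality therefore yields
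\[
\Pr[\xi(u)>\theta/8]\le\frac{4\cdot8^4}{\theta^4(Nu)^2}=O\Big(\frac1{(Hu)^2}\Big).
\]
Integrating over $u$, and using the bound at $1/2$ for larger $u$, we get $\E[G(\hat y)\mathbf 1_{\Good\cap\mathcal A}]=O(1/H)$. The event $\Good\cap\mathcal A$ fails with probability $O(1/H)$. Hence \emph{every} buyer type trades with probability $O(1/H)$, uniformly in $\zeta$. Since $c\ge-W_\eta(0)$ always, and $c\le0$ with probability at least $1/2$,
\[
\GFT\le O(1/H)\,\E[v^+]+W_\eta(0),\qquad \FB\ge\E[v^+]/2 .
\]
As $\zeta\to0$, we have $\E[v^+]\to\infty$, so the GFT guarantee is $O(1/H)$ in both settings. When $\kappa'=0$, the seller's valuation after translation is at most $W_\eta(0)$. The same limit then shows that the SW guarantee is $O(1/H)$ in the stochastic dominance setting.
\end{proof}

\subsection{Regulating a Fully Informed Broker}

We now let the broker know $F$ and $G$, and give the samples to a regulator. Fix $\eps\in(0,1/2]$, and let $\rho=\eps/128$. The regulator draws $v_0\sim F$ and $c_0\sim G$, and sets
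\[
a=\max\{v_0,c_0\},\qquad b=\min\{v_0,c_0\},\qquad L=(a-b)/\rho^3 .
\]
He requires trade to occur on
\[
E^+=\{c\le a,\ v\ge a+L\}\qquad\text{and}\qquad E^-=\{v\ge b,\ c\le b-L\}.
\]
The broker sees this rule and maximizes her profit. She may exit and earn zero, or run any BNIC and IR mechanism that obeys the rule.

\begin{theorem}\label{thm:reg}
On every regular market in which $F$ stochastically dominates $G$, the regulated broker has
\[
\Pro\ge(1-\eps)\Pi\qquad\text{and}\qquad\GFT=\Omega\big(\FB/\ln(1/\eps)\big)
\]
in expectation over the two samples.
\end{theorem}

By Theorem~\ref{thm:upper}, no rule that leaves the broker a $1-\eps$ fraction of $\Pi$ improves on this by more than a constant factor, even if the regulator knows the market. The proof uses the following lemma, which is proved in Appendix~\ref{app:anti}.

\begin{lemma}\label{lem:anti}
In every market, $\Pr[|v-c|\le\ell]\le24\ell/\Pi$ for all $\ell>0$.
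\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\mathcal B$ be the event that both samples lie within $\Pi/\rho$ of $m$ and that $a-b\ge\rho\Pi$. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:anti}, it fails with probability at most $32\rho\le1/8$.

On $\mathcal B$, we have $a+L\ge m+\Pi/(2\rho^2)$, so $S(a+L)\le4\rho^2$. By Lemma~\ref{lem:enlarge}, adding $E^+$ to any region costs at most $4\rho^2(10\Pi+\Pi/\rho)\le5\rho\Pi$. The mirror argument applies to $E^-$. Thus $D^*\cup E^+\cup E^-$ obeys the rule and earns at least $(1-10\rho)\Pi>0$. On $\mathcal B$, the broker therefore stays and earns at least this much. Outside $\mathcal B$ she earns at least zero. Her expected profit is at least $(1-42\rho)\Pi\ge(1-\eps)\Pi$.

With probability at least $1/4-1/8$, both $\mathcal B$ and $v_0\ge m\ge c_0$ hold. In that case, $G(a)\ge1/2$ and $a+L\le m+4\Pi/\rho^4$, and the mirror inequalities hold for $b$. Apply Lemma~\ref{lem:eff} to the averaged mechanism, with $\alpha=1/2$, $\beta=1/16$, and $\tau=\rho^4/2$.
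\end{proof}

\section{Concluding Remarks}

For regular, stochastically ordered markets, a broker who learns at the optimal rate has a GFT guarantee between $n^{-1/3}$ and $1/\log n$, up to constant factors. Where she falls in this range depends on her learning rule. Our bounds do not determine the leading constants, nor the position of a broker who minimizes her loss exactly. It would also be interesting to extend Theorem~\ref{thm:forced} to double auctions, where the traders' reports serve as additional samples.

\appendix

\section{Preliminaries for the Proofs}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:reparam}]
A function $f$ is concave on $(0,1]$ if and only if its perspective $y\mapsto yf(1/y)$ is concave on $[1,\infty)$. So regularity says exactly that the increasing functions $y\mapsto V(1/y)$ and $y\mapsto-K(1/y)$ are concave. The function
\[
y\longmapsto\frac1{h(1/y)}=\Big(\sum_i\frac1{a_iy+b_i}\Big)^{-1}
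\]
is concave on $[1,\infty)$, since it is a multiple of the harmonic mean of positive affine functions. An increasing concave function of a concave function is concave. Hence $V(h(1/y))$ and $-K(h(1/y))$ are concave, and the new pair is regular.

The new distributions are absolutely continuous because $h^{-1}$ is smooth. Also, $V(h(s))\ge K(1-h(s))=K(h(1-s))$, with equality in the symmetric setting. Finally, $h(1/2)=1/2$.
\end{proof}

We also use a standard bound for empirical distributions.

\begin{lemma}\label{lem:dkw}
Let $\hat P$ be the empirical distribution of $N$ samples from $P$. Let $J$ be a half-line or the whole line, with $P(J)\le\pi$. Then
\[
\E\sup_{J'}|\hat P(J')-P(J')|\le3\sqrt{\pi/N},
\]
where $J'$ ranges over the half-lines contained in $J$.
\end{lemma}
\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas90} states that the uniform error of an empirical distribution function from $k$ samples exceeds $t$ with probability at most $2e^{-2kt^2}$. Its expectation is thus at most $2/\sqrt k$. If $k$ of the samples fall in $J$, then
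\[
|\hat P(J')-P(J')|\le\frac kN\,\big|\hat P(J'\mid J)-P(J'\mid J)\big|+\Big|\frac kN-P(J)\Big|,
\]
where the first term is zero if $k=0$. Condition on $k$, and use $\E\sqrt k\le\sqrt{N\pi}$ and $\operatorname{Var}(k)\le N\pi$.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:guard}}\label{app:guard}

\paragraph{The first batch}
The bound on $\Pr[\Good]$ follows from four applications of Hoeffding's inequality. Assume that $\Good$ holds, so that $b<m<a$. Lemma~\ref{lem:basic}(a) gives $a-m\le2\Pi/S(a)\le16\Pi$, and likewise $m-b\le16\Pi$.

For $s\ge S(a)$, we have $R_b(s)\le a-m$. For $s\le S(a)$, Lemma~\ref{lem:basic}(b) gives
\[
R_b(s)\le\frac{S(a)(a-m)}{1-2S(a)}\le\frac32(a-m).
\]
The mirror bounds hold for $R_s$. By Lemma~\ref{lem:basic}(c) with $z=m$, we conclude that $(a-b)/32\le\Pi\le3(a-b)/2$.

Until the last paragraph of the proof, fix a first batch in $\Good$ and use normalized units. Then $1/16\le\Pi\le3$ and $|m|\le1$. Lemma~\ref{lem:basic}(a) implies that, for all $t>0$,
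\begin{equation}\label{eq:tails}
\Pr[v\ge t],\quad\Pr[v\le-t],\quad\Pr[c\ge t],\quad\Pr[c\le-t]\quad\le\quad12/t .
\end{equation}

\paragraph{Some admissible region is nearly optimal}
The profit of $D^*\cap U$ is the integral of $(\varphi-\psi)^+$ over the types with $v\ge-H$ and $c\le H$. The integrand is nonincreasing in both quantiles. By~\eqref{eq:tails}, we have removed at most the last $12/H$ fraction of the quantiles on each side. Hence $\Pro(D^*\cap U)\ge(1-24/H)\Pi$.

Next, $E^+\subseteq\{v\ge H\}$ and $S(H)\le1/4$. The seller's price in $E^+$ is at most $(v/H)^{2/3}$. By Lemma~\ref{lem:enlarge} and~\eqref{eq:tails}, adding $E^+$ costs at most
\[
\E\Big[\mathbf 1\{v\ge H\}\big(31+(v/H)^{2/3}\big)\Big]
\le\frac{12}{H}\Big(32+\frac23\int_1^\infty z^{-4/3}\,dz\Big)=O(1/H).
\]
The mirror argument applies to $E^-$. So the admissible region $(D^*\cap U)\cup E^+\cup E^-$ earns at least $\Pi-O(1/H)$.

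\paragraph{Uniform estimation}
We claim that
\begin{equation}\label{eq:uniform}
\E\sup_{D,y}\big|\hPro(D_y)-\Pro(D_y)\big|=O\big(\sqrt{H/N}\big),
\end{equation}
where $D$ is admissible, $y\in[-H,H]$, and $D_y=D\cap\{c\le y\}$. The buyer's price in $D_y$ is defined exactly for $c\le y$. It is nondecreasing and satisfies
\begin{equation}\label{eq:ask}
\max\{c,-H\}\le p(c)\le w(c).
\end{equation}
The seller's price is defined exactly for $v\ge-H$. It satisfies the mirror image of~\eqref{eq:ask}, because $y\ge-H\ge-w(-v)$. It therefore suffices to bound the error in the first term of~\eqref{eq:profit}, uniformly over all such $p$ and $y$.

Let $f(c)=p(c)S(p(c))$ for $c\le y$, and $f(c)=0$ otherwise. Let $\Delta(z)=\sup_{|p|\le z}|p|\,|\hat S(p)-S(p)|$. Since $|p(c)|\le w(c)$, the error is at most
\begin{equation}\label{eq:two}
\int\Delta(w(c))\,d\hat G(c)+\Big|\int f\,d(\hat G-G)\Big| .
\end{equation}

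For the first term, split the range of $|p|$ into $[0,1]$ and the intervals $[2^j,2^{j+1}]$ for $j\ge0$. By Lemma~\ref{lem:dkw} and~\eqref{eq:tails}, these contribute $O(1/\sqrt N)$ and $O(\sqrt{2^j/N})$ in expectation. Hence $\E\Delta(z)=O(\sqrt{z/N})$ for $z\ge1$. The buyer and seller samples are independent, so the first term of~\eqref{eq:two} has expectation
\[
O\big(\sqrt{H/N}\big)\cdot\E\big[\max\{1,c\}^{3/4}\big]=O\big(\sqrt{H/N}\big),
\]
again by~\eqref{eq:tails}.

For the second term, note that $-H\le f\le12$, and write
\[
\int f\,d(\hat G-G)=\int_0^{12}(\hat G-G)(\{f>t\})\,dt-\int_0^H(\hat G-G)(\{f<-t\})\,dt .
\]
By regularity, $\{p:pS(p)>t\}$ is an interval for $t>0$. Since $p(\cdot)$ is monotone, $\{f>t\}$ is also an interval, and thus a difference of two half-lines. By Lemma~\ref{lem:dkw}, the expected supremum of the absolute value of the first integral is $O(1/\sqrt N)$.

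The function $pS(p)$ is nondecreasing on $(-\infty,0]$ and nonnegative elsewhere. So $\{f<-t\}$ is empty or a left half-line. It lies in $(-\infty,-t)$, because $f(c)<-t$ implies $c\le p(c)<-t$. By Lemma~\ref{lem:dkw} and~\eqref{eq:tails}, the second integral contributes at most $\int_0^H3\sqrt{12/(tN)}\,dt=O(\sqrt{H/N})$. This proves~\eqref{eq:uniform}.

The broker's output is within $\theta$ of the best admissible region in empirical profit. Conditioned on the first batch, her expected profit is therefore at least $\Pi-O(1/H+\sqrt{H/N}+\theta)$. Since $\Pi\ge1/16$, her relative loss on $\Good$ has the same order.

\paragraph{The exceptional event}
Return to the original units. The broker trades only if $a>b$, and she then loses at most $H(a-b)$ on a trade, because her region lies in $U$. By Lemma~\ref{lem:basic}(a),
\[
(a-b)^+\le\frac{2\Pi}{S(a)}+\frac{2\Pi}{G(b)} .
\]
Each denominator is distributed as the $k$-th smallest of $N$ uniform variables, with $k=\lceil N/4\rceil\ge12$. The second moment of its inverse is $N(N-1)/((k-1)(k-2))=O(1)$. By the Cauchy--Schwarz inequality, the complement of $\Good$ adds $O(He^{-N/64})$ to the loss. As $H\le N$, this is $O(1/H)$. \qed

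\subsection{Proof of Lemma~\ref{lem:anti}}\label{app:anti}

Write $F(I)$ and $G(I)$ for the probabilities of an interval $I=[y,z]$. We first show that
\begin{equation}\label{eq:interval}
\min\{F(I),G(I)\}\le3|I|/\Pi .
\end{equation}
Assume that both probabilities are positive. We claim that $\max_p(p-z)S(p)\le|I|/F(I)$. This is clear if $S(z)=0$. Otherwise, the concave function $s(V(s)-z)$ vanishes at $s=S(z)$ and is at least $-|I|$ at $s=S(z)+F(I)$. It is therefore at most $|I|/F(I)$ on $[0,S(z)]$, and it is nonpositive afterwards. This proves the claim.

The mirror argument gives $\max_q(y-q)G(q)\le|I|/G(I)$. By Lemma~\ref{lem:basic}(c),
\[
\Pi\le\frac{|I|}{F(I)}+\frac{|I|}{G(I)}+|I|,
\]
which implies~\eqref{eq:interval}.

Now let $I_k=[k\ell,(k+2)\ell]$ for $k\in\mathbb Z$. Any two points at distance at most $\ell$ lie in a common $I_k$, and almost every point lies in exactly two of these intervals. By~\eqref{eq:interval},
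\[
\Pr[|v-c|\le\ell]\le\sum_kF(I_k)G(I_k)\le\frac{6\ell}{\Pi}\sum_k\big(F(I_k)+G(I_k)\big)=\frac{24\ell}{\Pi}.
\]
This completes the proof. \qed

\end{document}
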